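# Optimal Dimension-Free Private Federated Learning with Matrix Momentum: The Case of Decaying Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

Private federated fine-tuning adds noise to every trainable parameter, so useful guarantees should not grow with the dimension $d$. Fofonjka et al. (2025) state such a guarantee for clipped noisy gradient descent, but it fails without a condition on curvature. Under such a condition, the best known dimension-free bound needs order $\gamma^{-4}$ clients to reach gradient norm $\gamma$. Variance reduction needs $d\gamma^{-3}$. We combine random sketches with a matrix-valued momentum and obtain bounds for every curvature spectrum. When the average smoothness matrix has eigenvalues at most $j^{-u}$ with $u>1$, our method needs $\gamma^{-3-1/u}$ clients in any dimension, without knowing the eigenvectors. When clients know their own smoothness matrices and these are comparable, it needs only $\gamma^{-\max\{3,\,2+2/u\}}$. We prove that both bounds are optimal, up to logarithms, among all interactive locally private protocols.

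## 1 Introduction

Federated learning (FL) lets edge devices train an adapter or a classifier on top of a frozen language model. If the aggregator is not trusted, each client clips its update and adds Gaussian noise to obtain local differential privacy (DP). Even a small adapter can have far more parameters than there are clients, so the dependence on $d$ decides whether a guarantee is informative.

The main theorem of Fofonjka et al. (2025) analyzes this procedure for smooth non-convex losses. It bounds the average squared gradient norm over $T$ rounds by $O(1/T)$ plus a dimension-free floor, which gives $O(1/\sqrt T)$ after tuning. However, its proof counts the variance of only one noise coordinate, and the statement fails as written.

To see this, give every client the exact gradient $\theta/\max(1,\|\theta\|)$ and start at $0$. Take $T=1$, noise multiplier $1$, and a clipping threshold equal to the learning rate $\alpha$. The stated bound is $O(\alpha)$, while the quantity it bounds tends to $1/2$ as $d\to\infty$.

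**Motivation.** Existing valid guarantees either (i) remove $d$ through the Hessian trace but keep the slow exponent of noisy gradient descent, or (ii) improve the exponent through variance reduction but pay for $d$. This leads to the following question:

> *How many locally private clients are needed to find a stationary point when the curvature decays and the dimension is unlimited?*

**Contributions.**

- We give a method whose client requirement depends on an effective dimension. It recovers both known bounds up to logarithms and a lower-order term. It returns a stationary last iterate with high probability.
- We show that a privately learned momentum *matrix* gives a further polynomial gain when clients have comparable curvature.
- We prove matching lower bounds for all decay exponents $u>1$. They allow arbitrary interaction and unlimited local computation.

| Method | Clients, times $\varepsilon^2$, up to logarithms |
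|---|---|
| Private variance reduction | $d\,\gamma^{-3}$ |
| Noisy gradient descent, trace analysis | $\gamma^{-4}$ |
| This work, arbitrary clients (optimal) | $\gamma^{-3-1/u}$ |
| This work, comparable clients (optimal) | $\gamma^{-\max\{3,\,2+2/u\}}$ |

## 2 Related Work

### 2.1 Private Non-Convex Optimization

Tran and Cutkosky (2022), Arora et al. (2023), and Murata and Suzuki (2023) privatize gradient differences. Lowy et al. (2023) do so without a trusted server and leave tight bounds open. The first row of the table is this rate in our privacy model. Koloskova et al. (2023) quantify the bias of clipping, and Islamov et al. (2025) remove it by error feedback, at a dimension-dependent rate.

### 2.2 Dimension-Free Guarantees

Ma et al. (2022) and Li et al. (2022) obtain dimension-free bounds for convex losses. Song et al. (2021) and Arora et al. (2023) treat generalized linear models, the latter through random projections. The closest non-convex result is the trace bound of Zhang et al. (2024), which gives the second row. They bound the curvature of the average loss by a matrix. We need one matrix per client, as in Safaryan et al. (2021).

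### 2.3 Techniques

Our estimator is a matrix version of STORM (Cutkosky and Orabona 2019), used with the normalized steps of SPIDER (Fang et al. 2018). DiSK (Zhang et al. 2025) clips an extrapolated gradient and filters it with a scalar gain. Our curvature estimate follows the recursive preconditioning of Kamath et al. (2019).

The lower bounds draw on hidden paths (Vavasis 1993; Carmon et al. 2020), locally private pointer chasing (Joseph et al. 2019), and statistical-query correlation bounds (Feldman et al. 2017). The convex lower bound is a standard reduction from mean estimation (Duchi et al. 2013; Arora et al. 2023).

## 3 Methodology

We specify the privacy model in Sec. 3.1 and describe the two components of the method in Secs. 3.2 and 3.3.

### 3.1 Local Differential Privacy

Client $i\in\{1,\dots,m\}$ holds a loss $F_i:\mathbb R^d\to\mathbb R$, and $F=\frac1m\sum_iF_i$. Each message depends only on the sender's data, its randomness, and the transcript so far.

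A protocol is *$\varepsilon$-locally private* if replacing one client's entire dataset changes the transcript law by at most $s\varepsilon^2/2$ in Rényi divergence of every order $s>1$. This is $\varepsilon^2/2$-zCDP, and every pure $\varepsilon$-DP protocol satisfies it. All our messages have the form
$$\mathrm{Rel}_{C,\sigma}(y)=\min(1,C/\|y\|)\,y+\mathcal N(0,\sigma^2C^2I).$$
Such a message costs $2/\sigma^2$ in zCDP, and costs add under adaptive composition (Bun and Steinke 2016).

### 3.2 Sketched Fine-Tuning

Training proceeds in epochs. In an epoch starting at $\theta$, the server draws $S\in\mathbb R^{d\times k}$ with independent $\mathcal N(0,1/k)$ entries. It then optimizes $w\mapsto F(\theta+Sw)$. Clients compute full local gradients, which takes one pass over their data per round.

### 3.3 Matrix Momentum

Gradients change slowly along flat directions, so noise in those directions can be averaged over many rounds. A matrix $\Gamma$ sets the averaging window of each direction. Clients amplify their gradient changes by $\Gamma^{-1}$ before clipping, which cancels the lag caused by averaging.

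## 4 Convergence Analysis

Sec. 4.1 gives the updates, Sec. 4.2 the assumptions, and Sec. 4.3 the results. Appendix A lists the parameters, and Appendices B and C contain the proofs.

### 4.1 Iterate Relations

Fix a target $\gamma$, and set $\tau=\gamma/36$, $\eta=\tau/(8L)$, and $C=52B$, with $L$ and $B$ defined below. An epoch has a length $n$, a zCDP budget $\varrho$, and a symmetric matrix $0\prec\Gamma\preceq I$. It starts at $w^{(0)}=0$. In rounds $t=0,\dots,n-1$, client $i$ computes $g_i^{(t)}=S^\top\nabla F_i(\theta+Sw^{(t)})$ and
$$y_i^{(0)}=g_i^{(0)},\qquad y_i^{(t)}=g_i^{(t-1)}+\Gamma^{-1}\big(g_i^{(t)}-g_i^{(t-1)}\big).\tag{1}$$
It sends $\mathrm{Rel}_{C,\sigma_t}(y_i^{(t)})$, where $\sigma_0^2=4/\varrho$ and $\sigma_t^2=4n/\varrho$ for $t\ge1$. The server averages the messages into $\hat y^{(t)}$ and sets
$$v^{(0)}=\hat y^{(0)},\qquad v^{(t)}=(I-\Gamma)v^{(t-1)}+\Gamma\hat y^{(t)}.\tag{2}$$
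If $\|v^{(t)}\|\le3\tau$, training stops and returns $\theta+Sw^{(t)}$. Otherwise $w^{(t+1)}=w^{(t)}-\eta\,v^{(t)}/\|v^{(t)}\|$.

### 4.2 Assumptions

Write $\|x\|_H^2=x^\top Hx$.

**Assumption 4.1 (Matrix smoothness).** Each $F_i$ is differentiable, and there is a matrix $0\preceq H_i\preceq LI$ such that
$$\langle x,\nabla F_i(\theta)-\nabla F_i(\theta')\rangle\le\|x\|_{H_i}\|\theta-\theta'\|_{H_i}\quad\text{for all }x,\theta,\theta'.$$

This holds if $-H_i\preceq\nabla^2F_i\preceq H_i$. Ordinary smoothness is the case $H_i=L_iI$. For a linear layer on frozen features followed by any smooth loss, $H_i$ is determined by the second-moment matrix of the client's features.

Let $\bar H=\frac1m\sum_iH_i$ have eigenvalues $h_1\ge h_2\ge\cdots$, and define the effective dimension
$$D(a)=1+\sum_j\min(1,h_j/a).$$

**Assumption 4.2 (Gradient and gap bounds).** We have $\|\nabla F_i\|\le B$ for all $i$, and $F(\theta^{(0)})-\inf F\le\Delta$.

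The next assumption is used only for the faster rate.

**Assumption 4.3 (Comparable curvature).** Client $i$ knows $H_i$, and $H_i\preceq\kappa\bar H$ for a known $\kappa\ge1$. The matrices themselves are private.

### 4.3 Main Result

**Theorem 4.4 (Stationarity under local DP).** *Let Assumptions 4.1 and 4.2 hold. Let $\varepsilon>0$, $\delta\in(0,1)$, and $0<\gamma\le\min(B,L\Delta/B)$. Put $\ell=\ln\big(em(L\Delta+B^2)/(\gamma^2\delta)\big)$.*

*Algorithm 1 is $\varepsilon$-locally private and uses $O(L\Delta/\gamma^2)$ rounds. For an absolute constant $K$, its output satisfies $\|\nabla F\|\le\gamma$ with probability at least $1-\delta$ in each of the following cases.*

*(i) It runs in mode (i), with $a=L\tau/B$, and*
$$m\varepsilon^2\ge K\ell^2\,D(a)\,\frac{L\Delta B}{\gamma^3}.\tag{3}$$

*(ii) Assumption 4.3 holds, it runs in mode (ii), with $a=\frac{\tau^2}{\Delta}\min\big(1,\frac{B^2}{\kappa L\Delta}\big)$, and*
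$$m\varepsilon^2\ge K\ell^3\Bigg[\underbrace{\frac{\Delta B}{\gamma^3}\sum_{h_j>a}\sqrt{\kappa Lh_j}}_{\text{tracking}}+\underbrace{\frac{D(a)B^2}{\gamma^2}}_{\text{one gradient}}+\underbrace{\kappa^2D(a)^2}_{\text{learning }\Gamma}\Bigg].\tag{4}$$

*Any known upper bound on $D(a)$ may replace it in both the algorithm and the conditions.*

*Proof.* An epoch costs at most $\varrho$ in zCDP, and the budgets in Algorithm 1 sum to $\varepsilon^2/2$. The remaining claims are Proposition B.6. ∎

For $u>1$, let $\mathcal P_u$ contain the instances with $L=B=\Delta=1$ and $h_j\le j^{-u}$. Let $\mathcal P_{u,\kappa}$ contain those that also satisfy Assumption 4.3. For a class $\mathcal P$, let $N(\mathcal P)$ be the least $m_0$ with the following property. For all $m\ge m_0$ and all $d$, some $\varepsilon$-locally private protocol finds a $\gamma$-stationary point of every instance with probability at least $3/4$.

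**Theorem 4.5 (Optimal number of clients).** *Fix $u>1$, $\kappa\ge1$, and $\varepsilon\in(0,1]$. For all sufficiently small $\gamma$,*
$$N(\mathcal P_u)=\tilde\Theta\big(\varepsilon^{-2}\gamma^{-3-1/u}\big),\qquad N(\mathcal P_{u,\kappa})=\tilde\Theta\big(\varepsilon^{-2}\gamma^{-\max\{3,\,2+2/u\}}\big).$$
*The notation hides powers of $\ln(1/(\gamma\varepsilon))$ and constants depending on $u$ and $\kappa$.*

*Proof.* We have $D(a)=O(a^{-1/u})$ and $\sum_{h_j>a}\sqrt{h_j}=\tilde O(1+a^{1/2-1/u})$. Substitute $a\asymp\gamma$ in (3) and $a\asymp\gamma^2$ in (4), noting that $4/u\le2+2/u$. The lower bounds are Propositions C.2 and C.5. ∎

**Discussion.** Since $D(a)\le d+1$, condition (3) recovers the variance-reduced bound $dL\Delta B/\gamma^3$ up to logarithms. Since $D(a)\le1+\operatorname{tr}\bar H/a$, it also recovers the trace bound $\operatorname{tr}(\bar H)\Delta B^2/\gamma^4$, up to logarithms and the lower-order term $L\Delta B/\gamma^3$.

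To compare with Fofonjka et al., note that $T$ rounds of their method with noise multiplier $\sigma$ correspond to $\varepsilon^2=4T/\sigma^2$. With this budget and at most $T$ rounds, Theorem 4.4 gives
$$\|\nabla F\|^2=\tilde O\Big(\frac1T+\Big(\frac{\sigma^2}{mT}\Big)^{\beta}\Big),$$
where $\beta=\frac{2u}{3u+1}$ on $\mathcal P_u$ and $\beta=\min\big(\frac23,\frac u{u+1}\big)$ on $\mathcal P_{u,\kappa}$. Both exponents exceed their claimed $1/2$.

For comparable clients and $u\le2$, the matching lower bound uses convex losses. In that range non-convexity costs only logarithmic factors.

## 5 Conclusion

We determined, up to logarithms, the number of locally private clients needed for non-convex stationarity under every summable power-law curvature spectrum. The answer is independent of the dimension, and it is polynomially smaller when clients have comparable curvature. The method uses full local gradients, and the faster rate requires clients to know their own smoothness matrices. We leave the removal of these two requirements open.

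## Appendix A: Algorithm

**Algorithm 1.** Take $a$ from Theorem 4.4 and $k=\lceil K_0\ell D(a)\rceil$, where $K_0$ is a large absolute constant. Start at $\theta=\theta^{(0)}$.

*Mode (i).* Run at most $J=\lfloor L\Delta/(\tau B)\rfloor+1$ epochs. Each uses a fresh $S$ and
$$n=\lceil B/(L\eta)\rceil,\qquad\Gamma=(L\eta/B)I,\qquad\varrho=\varepsilon^2/(2J).$$
After an epoch that does not stop, replace $\theta$ by $\theta+Sw^{(n)}$.

*Mode (ii).* Set $J=1$ and draw one $S$. Client $i$ computes $G_i=S^\top H_iS$.

1. Set $W=16LI$, $R=\lceil\log_4(16L/(\kappa a))\rceil$, and $\sigma^2=8R/\varepsilon^2$.
2. Repeat $R$ times. Client $i$ sends $\mathrm{Rel}_{\sqrt k,\sigma}(W^{-1/2}G_iW^{-1/2})$, clipping in Frobenius norm. The server symmetrizes the average into $\hat M$ and sets
$$W\leftarrow\kappa W^{1/2}\big(\hat M+I/(8\kappa)\big)W^{1/2}.$$
It aborts if $W$ is not positive definite.
3. Run one epoch with
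$$n=\lfloor\Delta/(\tau\eta)\rfloor+1,\qquad\Gamma=\min\big(I,\,4\eta\sqrt L\,W^{1/2}/B\big),\qquad\varrho=\varepsilon^2/4.$$
The minimum is applied to eigenvalues.

If the algorithm aborts or never stops, it returns the current iterate.

## Appendix B: Lemmas and Proposition

Let $Q$ project onto the eigenvectors of $\bar H$ with $h_j>a$, and let $P=I-Q$. Put $t_i=\operatorname{tr}(PH_i)$ and $\delta'=\delta/(3J)$. Our parameter choices give
$$a\le L,\qquad\operatorname{rank}Q+1\le k/16,\qquad\frac1m\sum_i\frac{t_i}k\le\frac a{16}.$$
In mode (ii) they also give $\kappa a\le L$. The logarithms of $n$, $R$, $B/\tau$, and $1/\delta'$ are $O(\ell)$.

We use three standard Gaussian bounds (Davidson and Szarek 2001, Theorem II.13; Halko et al. 2011, Propositions 10.1 and 10.3).

- **(G1)** For fixed $M\succeq0$, $\|M^{1/2}S\|\le2\|M\|^{1/2}+\sqrt{\operatorname{tr}M/k}$, except with probability $e^{-k/2}$.
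- **(G2)** On a fixed subspace of dimension at most $k/16$, $\frac12\|x\|\le\|S^\top x\|\le\frac32\|x\|$ for all $x$, except with probability $2e^{-k/32}$.
- **(G3)** A centered Gaussian vector $\xi$ satisfies $\|\xi\|\le(1+\sqrt{2x})(\mathbb E\|\xi\|^2)^{1/2}$, except with probability $e^{-x}$.

**Lemma B.1 (Global smoothness).** *The loss $F$ satisfies Assumption 4.1 with $\bar H$. If $F(\theta)\le F(\theta^{(0)})$, then $\langle x,\nabla F(\theta)\rangle\le\sqrt{2\Delta}\,\|x\|_{\bar H}$ for all $x$.*

*Proof.* For the first claim, average over clients and apply Cauchy–Schwarz. It follows that $\inf F\le F(\theta)-s\langle x,\nabla F(\theta)\rangle+s^2\|x\|_{\bar H}^2/2$ for every $s$. Optimize over $s$. ∎

Fix a $(\tau/L)$-net $\mathcal X$ of the ball of radius $3B/(2L)$ in the range of $Q$, with $|\mathcal X|\le(1+3B/\tau)^{\operatorname{rank}Q}$. The next lemma collects the properties of the sketch.

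**Lemma B.2 (Sketch).** *Given the starting point $\theta$ of an epoch, the following hold with probability at least $1-\delta'$.*

1. *The inequalities in (G2) hold on $\operatorname{range}Q+\operatorname{span}(z)$ for each $z=\nabla F_i(\theta)$ and each $z=\nabla F(\theta+x)$ with $x\in\mathcal X$.*
2. *$\|\bar H^{1/2}PS\|\le3\sqrt a$ and $\|\bar H^{1/2}S\|\le4\sqrt L$.*
3. *$\|H_i^{1/2}S\|\le\frac72\sqrt L+\sqrt{t_i/k}$ for all $i$. In mode (ii) this is at most $4\sqrt L$.*

*Proof.* Item 1 concerns $e^{O(\ell D(a))}$ subspaces that do not depend on $S$, so a union bound applies. In particular $\|QS\|\le3/2$. By (G1) and another union bound,
$$\|\bar H^{1/2}PS\|\le\tfrac94\sqrt a,\qquad\|H_i^{1/2}PS\|\le2\sqrt L+\sqrt{t_i/k}.$$
Now write $S=QS+PS$. In mode (ii), $t_i/k\le\kappa a/16\le L/16$. ∎

We work on this event from now on. Let $b^{(t)}$ be the result of passing the averaged clipping errors through the linear recursion (2).

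**Lemma B.3 (Loss decrement).** *Suppose that $\|b^{(t)}\|\le\tau/2$ always holds and that, for a large absolute constant $K_1$,*
$$m\varrho\ge K_1\ell B^2(k+n\operatorname{tr}\Gamma)/\tau^2.\tag{5}$$
*Then, with probability at least $1-\delta'$, each step of the epoch lowers $F$ by at least $\tau\eta$, and any returned point satisfies $\|S^\top\nabla F\|\le4\tau$.*

*Proof.* By (1), $g_i^{(t)}=(I-\Gamma)g_i^{(t-1)}+\Gamma y_i^{(t)}$. Let $g^{(t)}$ be the average of the $g_i^{(t)}$, and let $\xi_t$ be the averaged noise, drawn in advance for all rounds. Then
$$v^{(t)}-g^{(t)}=b^{(t)}+(I-\Gamma)^t\xi_0+\sum_{s=1}^t\Gamma(I-\Gamma)^{t-s}\xi_s.$$
For $x\in(0,1]$ we have $\sum_{s\ge0}x^2(1-x)^{2s}\le x$. The Gaussian part therefore has second moment at most $4C^2(k+n\operatorname{tr}\Gamma)/(m\varrho)$. By (G3) and a union bound, $\|v^{(t)}-g^{(t)}\|\le\tau$ for all $t$.

This gives the claim about the returned point. The sketched loss is $16L$-smooth, so a step with $\|v^{(t)}\|>3\tau$ lowers it by at least $2\tau\eta-8L\eta^2=\tau\eta$. ∎

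The returned point depends on $S$, so a small sketched gradient could be misleading. The next lemma rules this out.

**Lemma B.4 (Stationarity transfer).** *Let $\theta'=\theta+Sw$ satisfy $\|S^\top\nabla F(\theta')\|\le4\tau$. Suppose that $\|w\|\le B/L$ in mode (i), or that $F(\theta')\le F(\theta^{(0)})$ in mode (ii). Then $\|\nabla F(\theta')\|\le\gamma$.*

*Proof.* We write $\nabla F(\theta')=z+e$, where $z$ lies in a subspace from Lemma B.2, $\|e\|\le4\tau$, and $\|S^\top e\|\le12\tau$. This suffices, because then $\|z\|\le2\|S^\top z\|\le32\tau$.

In mode (i), choose $x\in\mathcal X$ within $\tau/L$ of $QSw$, and set $e=P(\nabla F(\theta')-\nabla F(\theta+x))$. Then $z\in\operatorname{range}Q+\operatorname{span}(\nabla F(\theta+x))$. Moreover,
$$r:=\|Sw-x\|_{\bar H}\le\tau/\sqrt L+3\sqrt a\,B/L,$$
so $\sqrt a\,r\le4\tau$. Lemmas B.1 and B.2 give $\|e\|\le\sqrt a\,r$ and $\|S^\top e\|\le3\sqrt a\,r$.

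In mode (ii), set $e=P\nabla F(\theta')$. The same lemmas give $\|e\|\le\sqrt{2a\Delta}$ and $\|S^\top e\|\le3\sqrt{2a\Delta}$. Finally, $a\Delta\le\tau^2$. ∎

We next show that mode (ii) learns a suitable matrix.

**Lemma B.5 (Curvature estimate).** *Under (4), with probability at least $1-\delta'$, mode (ii) does not abort, and its final $W$ satisfies $G_i\preceq W$ for all $i$ and*
$$\operatorname{tr}W^{1/2}\le3\sum_{h_j>a}\sqrt{\kappa h_j}+4k\sqrt{\kappa a}.$$

*Proof.* By (G1), the averaged noise in each of the $R$ rounds has operator norm at most $3\sigma k/\sqrt m$. The last term of (4) makes this smaller than $1/(8\kappa)$.

Initially $G_i\preceq W$. Whenever this holds, the whitened matrices have Frobenius norm at most $\sqrt k$ and are not clipped. With $\bar G=S^\top\bar HS$, the next matrix $W'$ then satisfies
$$G_i\preceq\kappa\bar G\prec W'\preceq\kappa\bar G+W/4.$$
After $R$ rounds,
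$$W\preceq\tfrac43\kappa\bar G+\kappa aI\preceq2\kappa S^\top Q\bar HQS+13\kappa aI.$$
The nonzero eigenvalues of $S^\top Q\bar HQS$ are bounded in order by $\frac94h_j$, for $h_j>a$. Take square roots and sum. ∎

It remains to control clipping and count steps.

**Proposition B.6 (Final iterate).** *In both cases of Theorem 4.4, Algorithm 1 uses $O(L\Delta/\gamma^2)$ rounds and returns a $\gamma$-stationary point with probability at least $1-\delta$.*

*Proof.* Both $Jn$ and $R$ are $O(L\Delta/\gamma^2)$. The events of Lemmas B.2, B.3, and B.5 fail with total probability at most $\delta$.

*Mode (i).* For $t<n$ we have $\|w^{(t)}\|\le B/L$. Client $i$'s sketched loss has smoothness $L_i'\le25L+2t_i/k$, and $\|g_i^{(0)}\|\le3B/2$. Hence
$$\|y_i^{(t)}\|\le\tfrac32B+2L_i'B/L\le C+4Bt_i/(kL).$$
The averaged clipping error is thus at most $Ba/(4L)=\tau/4$. Since $\Gamma$ is scalar, (2) forms convex combinations, so $\|b^{(t)}\|\le\tau/4$.

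Also $n\operatorname{tr}\Gamma\le2k$ and $J\le2L\Delta/(\tau B)$, so (3) implies (5). An epoch that does not stop lowers $F$ by at least $\tau B/L$, and $J$ such epochs would lower it by more than $\Delta$. The algorithm therefore stops, and Lemma B.4 applies.

*Mode (ii).* For $t<n$ we have $\|w^{(t)}\|\le\Delta/\tau$. At $\theta'=\theta+Sw^{(t)}$, decompose
$$\nabla F_i(\theta')=Q\nabla F_i(\theta')+P\nabla F_i(\theta)+P\big(\nabla F_i(\theta')-\nabla F_i(\theta)\big).$$
Since $\|H_i^{1/2}PS\|\le3\sqrt{\kappa a}$ and $\sqrt{\kappa aL}\,\Delta\le\tau B$, we obtain
$$\|g_i^{(t)}\|\le3B+12\sqrt{\kappa aL}\,\Delta/\tau\le15B.$$
Let $x=g_i^{(t)}-g_i^{(t-1)}$. Assumption 4.1 and $G_i\preceq W$ give $\|W^{-1/2}x\|\le4\sqrt L\,\eta$. We also have $\|x\|\le16L\eta\le B$. Since $\Gamma^{-2}\preceq I+B^2W^{-1}/(16L\eta^2)$, it follows that $\|\Gamma^{-1}x\|\le\sqrt2B$. So no message is clipped, and $b^{(t)}=0$.

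By Lemma B.5 and $n\le2\Delta/(\tau\eta)$,
$$k+n\operatorname{tr}\Gamma\le33k+\frac{24\Delta}{\tau B}\sum_{h_j>a}\sqrt{\kappa Lh_j}.$$
Thus (4) implies (5). Since $n\tau\eta>\Delta$, the algorithm stops, and Lemma B.4 applies. ∎

## Appendix C: Lower Bound Analysis

Auxiliary notation in this appendix is independent of Appendix B. Throughout, $\varepsilon\le1$, $\gamma$ is sufficiently small, and $\theta^{(0)}=0$. By the definition of $N$, it suffices to exhibit one sufficiently large $m$ for which every protocol fails.

The Gilbert–Varshamov bound gives a set $\mathcal V\subset\{\pm k^{-1/2}\}^k$ with $|\mathcal V|\ge e^{k/8}$ and pairwise distances at least $1$.

Let $P_\nu$ be the transcript law when client datasets are drawn independently from a finitely supported law $\nu$. Let $r_i$ be the posterior density of client $i$'s dataset with respect to $\nu$. Inner products of such functions are taken in $L^2(\nu)$.

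**Lemma C.1 (Posteriors).** *Given the transcript, the datasets are independent. If $\nu'=(1+\psi)\nu$ is a probability law, then*
$$\frac{dP_{\nu'}}{dP_\nu}=\prod_i\big(1+\langle r_i,\psi\rangle\big),\qquad\mathrm{TV}(P_\nu,P_{\nu'})\le\sum_i\mathbb E|\langle r_i,\psi\rangle|.$$
*At every fixed dataset, $\mathbb E(r_i-1)^2\le2\varepsilon^2$ and $\mathbb E(r_i-1)^4\le e^6\varepsilon^2$. In particular, $\mathbb E\|r_i\|^2\le3$.*

*Proof.* Grouping message likelihoods by sender writes the transcript density as a product with one factor per client. This gives independence and the likelihood ratio. The total variation bound follows from $\prod_i(1+x_i)\ge1-\sum_i|x_i|$ for $x_i\ge-1$.

By Bayes' rule, $r_i(X)$ is the density, relative to $P_\nu$, of the transcript law given that client $i$ holds $X$. Thus $\mathbb Er_i(X)=1$. Privacy and joint convexity of $(p,q)\mapsto p^sq^{1-s}$ give $\mathbb Er_i(X)^s\le e^{s(s-1)\varepsilon^2/2}$. Use $s=2$ and $s=4$, together with $(r-1)^4\le r^4-4r+3$ for $r\ge0$. ∎

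We first bound the cost of estimating one gradient.

**Proposition C.2 (Convex instances).** *$N(\mathcal P_{u,\kappa})=\Omega(\varepsilon^{-2}\gamma^{-2-2/u})$.*

*Proof.* Set $a=16\gamma^2$, $k=\lfloor a^{-1/u}\rfloor$, $p=10\gamma$, and $m=\lfloor k/(64p^2\varepsilon^2)\rfloor$. Let $h$ be the convex function on $\mathbb R^k$ whose gradient is $a\theta$ clipped to norm $1/2$. Draw $v$ uniformly from $\mathcal V$ and independent bits $A_i$ with mean $p$. Put
$$F_i(\theta)=h(\theta)-A_i\langle v,\theta\rangle/2,\qquad H_i=aI.$$
With probability $1-o(1)$, the average of the $A_i$ lies in $[9\gamma,11\gamma]$. The gap is then at most $(5.5\gamma)^2/(2a)\le1$, so the instance belongs to $\mathcal P_{u,1}$. A $\gamma$-stationary point satisfies $\|\nabla h(\theta)-5\gamma v\|\le1.5\gamma$ and therefore identifies $v$.

Let $P_v$ be the transcript law given $v$. Let $P_v^i$ be the law when $A_i$ is forced to $0$, and $P_0$ the law when all bits are $0$. The product form and privacy give
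$$\mathrm{KL}(P_v\|P_0)=\sum_i\mathrm{KL}(P_v\|P_v^i)\le\sum_i\chi^2(P_v\|P_v^i)\le2mp^2\varepsilon^2\le k/32.$$
By Fano's inequality, $v$ is identified with probability at most $1/4+o(1)$. ∎

The other bounds use a hidden path of $n$ pointers. Reading each pointer requires learning a key from $\mathcal V$. Set
$$q=\lceil K_2\ln(1/(\gamma\varepsilon))\rceil,\qquad n=\lfloor1/(\gamma q^{u+3})\rfloor,\qquad m=\lfloor cn^3k/\varepsilon^2\rfloor,$$
where $K_2$ is a large and $c$ a small absolute constant. We take either $k=q$ or $k=\lfloor(\gamma q^3)^{-1/u}\rfloor$. In both cases $q\le k\le n$.

**Datasets.** Fix $\pi_{-1}=\pi_0\in\{\pm1\}^q$. Draw pointers $\pi_1,\dots,\pi_n\in\{\pm1\}^q$ and keys $v_0,\dots,v_{n-1}\in\mathcal V$ independently and uniformly.

An *entry* is a triple $e=(\sigma,l,\sigma')\in\{\pm1\}\times[q]\times\{\pm1\}$. It *points to* $\pi$ if it is distributed as $(1,l,\pi[l])$ with $l$ uniform. Given the pointers and keys, each client independently draws a dataset from the following law $\nu$.

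- It holds independent entries $e_{j,\pi}$ for $0\le j\le n$ and $e_{j,\pi,v}$ for $0\le j<n$, over all $\pi\in\{\pm1\}^q$ and $v\in\mathcal V$. The entry $e_{j,\pi_j}$ points to $\pi_{j-1}$, and $e_{j,\pi_j,v_j}$ points to $\pi_{j+1}$. All others are uniform.
- Independently of the entries, it holds a bit $A$ with mean $1/n$ and vectors $z_0,\dots,z_{n-1}\in\{\pm k^{-1/2}\}^k$. Given $A$, the $z_j$ are independent, with density $\mu_{v_j}$ relative to the uniform law, where
$$\mu_v(z)=1-\frac A2+\frac A2\prod_{l=1}^k\big(1+k\,v[l]\,z[l]/4\big).$$

Note that $\mathbb E[z_j\mid A=1]=v_j/8$ and $\mu_v\ge1/2$. Under uniform $z$, $\mathbb E\mu_v^2\le e^{k/16}$.

**Lemma C.3 (Hidden endpoint).** *No $\varepsilon$-locally private protocol identifies $\pi_n$ with probability more than $1/4$.*

*Proof.* Probabilities below include the draw of the pointers and keys.

*Step 1: some key receives little information.* Making $z_j$ uniform multiplies $\nu$ by $1+\psi_j$, where $\psi_j=1/\mu_{v_j}(z_j)-1$. We have $|\psi_j|\le A$. Given $A=1$, the $\psi_j$ are independent and centered. For $x_{ij}=\langle r_i,\psi_j\rangle$, Bessel's inequality gives
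$$\sum_jx_{ij}^2\le n^{-2}\,\mathbb E_\nu[(r_i-1)^2\mid A=1].$$
By Lemma C.1, some fixed $j$ satisfies
$$\sum_i\mathbb Ex_{ij}^2\le2m\varepsilon^2/n^3\le2ck,\qquad\sum_i\mathbb Ex_{ij}^4\le e^6m\varepsilon^2/n^4\le e^6c.$$
For this $j$, obtain $\nu^z$, $\nu^e$, and $\nu^{ze}$ from $\nu$ by making $z_j$, $e_{j,\pi_j,v_j}$, or both uniform.

The $x_{ij}$ are centered, and posterior independence makes them uncorrelated across $i$. Except with probability $16e^6c$, all satisfy $|x_{ij}|\le1/2$. In that case
$$\ln\frac{dP_\nu}{dP_{\nu^z}}=-\sum_i\ln(1+x_{ij})\le\Big|\sum_ix_{ij}\Big|+\sum_ix_{ij}^2.$$
The right side has mean at most $\sqrt{2ck}+2ck$. For small $c$, Markov's inequality gives
$$P_\nu\big(dP_\nu/dP_{\nu^z}>e^{k/64}\big)\le0.1.\tag{6}$$

*Step 2: the pointer behind this key has little effect.* Condition on all pointers and keys except $v=v_j$. Use $\nu^{ze}$, which does not depend on $v$, as the base law for posteriors. Relative to it, $\nu^z$, $\nu^e$, and $\nu$ have densities $1+\xi_v$, $\mu_v$, and $\mu_v(1+\xi_v)$. Here $\xi_v$ is a centered function of $e_{j,\pi_j,v}$ with $\|\xi_v\|^2=3$.

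Each of the families $(\xi_v)_v$ and $(\mu_v\xi_v)_v$ is orthogonal, with squared norms at most $3e^{k/16}$. Bessel's inequality and $|\mathcal V|\ge e^{k/8}$ show that both $\mathbb E|\langle r_i,\xi_v\rangle|$ and $\mathbb E|\langle r_i,\mu_v\xi_v\rangle|$ are at most $3e^{-k/32}$. Since $\mu_v\ge1/2$,
$$\frac{dP_\nu}{dP_{\nu^e}}=\prod_i\Big(1+\frac{\langle r_i,\mu_v\xi_v\rangle}{\langle r_i,\mu_v\rangle}\Big)\le\exp\Big(2\sum_i|\langle r_i,\mu_v\xi_v\rangle|\Big).$$
This ratio exceeds $3$ with probability at most $6me^{-k/32}$ under $P_{\nu^{ze}}$. By the total variation bound of Lemma C.1, the probability is at most $9me^{-k/32}$ under $P_{\nu^z}$. Together with (6), this gives
$$P_\nu\big(dP_\nu/dP_{\nu^e}>3\big)\le0.1+9me^{-k/64}.\tag{7}$$

*Step 3: without this pointer, the endpoint is hidden.* Condition on all keys and on $\pi_1,\dots,\pi_j$. Obtain $\nu^\circ$ from $\nu^e$ by making all entries at levels above $j$ uniform. This law does not depend on the suffix $(\pi_{j+1},\dots,\pi_n)$.

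Write $\nu^e=(1+\psi)\nu^\circ$, and let $\psi'$ correspond to an independent suffix. The inner product $\langle1+\psi,1+\psi'\rangle$ is a product over levels. A factor equals $1$ if the two pointers at that level differ, and otherwise lies in $[0,16]$. Hence
$$\mathbb E\langle\psi,\psi'\rangle^2\le(1+255\cdot2^{-q})^n-1+n2^{-q}\le600n2^{-q}.$$
The left side is the squared Hilbert–Schmidt norm of $\mathbb E[\psi\otimes\psi]$. Thus $\mathbb E_\psi\langle r,\psi\rangle^2\le(600n2^{-q})^{1/2}\|r\|^2$ for every $r$. By Lemma C.1, the success probability under $P_{\nu^e}$ is at most $2^{-q}+2m(600n2^{-q})^{1/4}$.

By (7), the success probability under $P_\nu$ is at most three times this quantity, plus $0.1+9me^{-k/64}$. Since $m\le\gamma^{-4}\varepsilon^{-2}$, a large $K_2$ makes the total less than $1/4$. ∎

**Losses.** We now encode the datasets as losses. The parameter is $\theta=(s,x^0,x^1,w)\in\mathbb R\times\mathbb R^q\times\mathbb R^q\times\mathbb R^k$, and $x_j$ means $x^{j\bmod2}$. Fix the following smooth functions. Their first two derivatives are bounded in operator norm by absolute constants, coordinatewise in the case of $U$.

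- $b$ is radial, equals $1$ within radius $1/4$, and vanishes beyond radius $1/2$. Its radial derivative is negative in between.
- For $0\le j<n$, $\lambda_j(s)\in[0,1]$ is supported on $[j,j+1]$ and equals $1$ on the middle third.
- $\omega_0,\dots,\omega_n$ form a partition of unity, with $\omega_j=1$ on $[j-\frac13,j+\frac13]$. Only the two adjacent functions are nonzero between these intervals. Also $\omega_0=1$ for $s\le0$ and $\omega_n=1$ for $s\ge n$.
- $\zeta(s)$ is nondecreasing, equals $s$ for $s\le n$, and is at most $n+1$.
- $\iota(w)$ is a bounded, $1$-Lipschitz radial map. It is the identity for $\|w\|\le3$ and points outward with norm at least $3$ elsewhere. Let $\nabla\Psi=\iota$ and $\Psi(0)=0$.
- $U$ sums, over the coordinates of $x^0$ and $x^1$, an even convex function that vanishes on $[-1,1]$ and has slope $\pm1$ outside $[-2,2]$.

For $j\ge1$, put $\chi_{j,\pi}=b(x_j-\pi)$ and $\tilde\chi_{j,\pi}=b((x_j-\pi)/2)$. For $j=0$, let both equal the constant $\mathbf 1\{\pi=\pi_0\}$. Thus $\chi_{j,\pi}>0$ implies $\tilde\chi_{j,\pi}=1$. For an entry $e=(\sigma,l,\sigma')$, put $\sigma(e)=\sigma$ and $g(e,x)=\sigma\exp(-(x[l]-\sigma')^2)$.

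With $M$ a large absolute constant, client $i$ has the loss $F_i=q^2\gamma\,\Phi_i$, where
$$\begin{aligned}\Phi_i={}&Ms+U+\Psi-2M\zeta\sum_{j,\pi}\omega_j\,\sigma(e_{j,\pi})\,\chi_{j,\pi}-\sum_{j<n}\lambda_j\sum_\pi\tilde\chi_{j+1,\pi}\,g(e_{j+1,\pi},x_j)\\&-nA\sum_{j<n}\lambda_j\Big[8\langle z_j,\iota(w)\rangle+\sum_{\pi,v}\tilde\chi_{j,\pi}\,b(w-v)\,g(e_{j,\pi,v},x_{j+1})\Big].\end{aligned}$$
Write $\chi_j=\chi_{j,\pi_j}$, $\tilde\chi_j=\tilde\chi_{j,\pi_j}$, and $\bar g_j=\frac1q\sum_l\exp(-(x_j[l]-\pi_j[l])^2)$. Uniform entries contribute zero in expectation, so the mean of $\Phi_i$ under $\nu$ is
$$\Phi=Ms+U+\Psi-2M\zeta\sum_j\omega_j\chi_j-\sum_{j<n}\lambda_j\big[\tilde\chi_{j+1}\bar g_j+\langle v_j,\iota(w)\rangle+\tilde\chi_j\,b(w-v_j)\,\bar g_{j+1}\big].$$

**Lemma C.4 (No early stationary point).** *If $\chi_n=0$, then $\|\nabla\Phi\|=\Omega(q^{-3/2})$.*

*Proof.* Let $j\ge1$ and $|s-j|<1$. Every term of $\Phi$ has a derivative in $x_j[l]$ that is zero or has the sign of $x_j[l]-\pi_j[l]$. These terms therefore cannot cancel.

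Suppose in addition that $\bar g_j$ has coefficient $-1$ and $\chi_j\ne1$. Then some coordinate has $|x_j[l]-\pi_j[l]|>1/(4\sqrt q)$. Its partial derivative has size $\Omega(q^{-3/2})$, from $\bar g_j$ if $|x_j[l]|\le2$ and from $U$ otherwise. Call this observation $(\ast)$.

*Case 1: $|s-j|\le1/3$ with $j<n$, or $s<0$ with $j=0$.* Here $\partial_s\Phi=M(1-2\chi_j)+O(1)$, with an error independent of $M$. This has size at least $1$ unless $\chi_j\in[1/4,3/4]$. In that event $j\ge1$, and $\|\nabla_{x_j}\Phi\|\ge2Ms\|\nabla\chi_j\|=\Omega(1)$.

*Case 2: $s\in[j+\frac13,j+\frac23]$ with $0\le j<n$.* If $\|w\|>3$, then $\|\nabla_w\Phi\|\ge2$. Otherwise $\nabla_w\Phi$ equals $w-v_j$ times a factor of at least $1$. We may therefore assume $\|w-v_j\|\le1/4$, so that $b(w-v_j)=1$.

If one of $\chi_j,\chi_{j+1}$ is positive and the other is not $1$, then $(\ast)$ applies. Otherwise both equal $0$ or both equal $1$, and $\partial_s\Phi=\pm M$.

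*Case 3: $s\ge n-1/3$.* Since $\chi_n=0$, we have $\partial_s\Phi=M+O(1)\ge1$. ∎

Finally, we check that these instances belong to the required classes.

**Proposition C.5 (Non-convex instances).** *$N(\mathcal P_u)=\tilde\Omega(\varepsilon^{-2}\gamma^{-3-1/u})$ and $N(\mathcal P_{u,\kappa})=\tilde\Omega(\varepsilon^{-2}\gamma^{-3})$.*

*Proof.* Consider the empirical means of $A$, of $A\sqrt k\,z_j[l]$, and of the indicators of each value of each entry, with and without the factor $A$. There are $e^{O(k)}$ such bounded statistics. By Hoeffding's inequality, with probability at least $0.99$ all lie within $O(\sqrt{k/m})$ of their expectations. We work on this event.

At any $\theta$, only $O(1)$ entries contribute to $\Phi_i$ and its derivatives. Each has $4q$ possible values, and every random term has a coefficient of size $O(n)$. Hence $\frac1m\sum_i\Phi_i$ and its gradient are uniformly within
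$$O\big(qn\sqrt{k/m}\big)=O(q/\sqrt n)=o(q^{-2})$$
of $\Phi$ and its gradient. By Lemma C.4, every $\gamma$-stationary point of $F$ has $\chi_n>0$ and so identifies $\pi_n$.

We have $\Phi(0)=0$ and $\Phi\ge-O(n)$. The gradient and Hessian of each $\Phi_i$ have norm $O(n)$. Since $q^2\gamma n\le q^{-u-1}$, the bounds $L=B=\Delta=1$ hold.

For $k=q$, give every client the same matrix $H_i=O(q^{-u-1})I$ on the $3q+1$ coordinates. The instance then belongs to $\mathcal P_{u,1}$.

For $k=\lfloor(\gamma q^3)^{-1/u}\rfloor$, note that a client with $A=0$ depends on $w$ only through $\Psi$. Give such a client the matrix $O(q^2\gamma n)I_{2q+1}\oplus O(q^2\gamma)I_k$, and give the others $O(q^2\gamma n)I$. At most a fraction $2/n$ of the clients have $A=1$, so
$$\bar H\preceq O(q^{-u-1})I_{2q+1}\oplus O(k^{-u}/q)I_k.$$
Since $2q+1+k\le4k$, this gives $h_j\le j^{-u}$ for small $\gamma$. The instance belongs to $\mathcal P_u$.

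In either case, a successful protocol would identify $\pi_n$ with probability at least $0.99\cdot\frac34$, contradicting Lemma C.3. Therefore $N>\lfloor cn^3k/\varepsilon^2\rfloor$, and the two choices of $k$ give the two bounds. ∎
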